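# Almost Polynomial Hardness of Min (2,4)-SAT Deletion, and a Dichotomy for Symmetric Promise Extensions of Min 2CNF Deletion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In MIN $(g,2g)$-SAT DELETION every clause has $2g$ literals. The optimum pays for each clause with fewer than $g$ true literals, while the algorithm pays only for clauses with none. Clauses and literals may be repeated. The case $g=1$ is MIN 2CNF DELETION, which has an $O(\sqrt{\log n})$-approximation. We prove that for every fixed $g\ge2$ the problem is NP-hard to approximate within $n^{1/(\log\log n)^{O(1)}}$, and that its sum-of-squares relaxation of degree $n^{\Omega(1)}$ has gap $n^{\Omega(1)}$.

We deduce a dichotomy for finite sets of symmetric Boolean promise constraints, applied to literals, that include the 2-clause. The deletion problem either has a randomized $O(\sqrt{\log n})$-approximation or is NP-hard to approximate within $n^{1/(\log\log n)^{O(1)}}$.

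**Keywords:** Min 2CNF Deletion, Promise CSP, Hardness of Approximation, Integrality Gap

## 1. INTRODUCTION

Agarwal, Charikar, Makarychev and Makarychev [1] gave an $O(\sqrt{\log n})$-approximation for MIN 2CNF DELETION. By the classification of Khanna, Sudan, Trevisan and Williamson [11], every Boolean Min CSP either inherits this guarantee or is at least as hard as NEAREST CODEWORD. We determine which symmetric *promise* constraints can be added to 2CNF without losing the guarantee.

**DEFINITION 1 (MIN PCSP($\Gamma$)).** *A promise constraint is a pair $\emptyset\ne P\subseteq Q\subseteq\{0,1\}^k$. An instance is a list of constraints from a fixed finite set $\Gamma$, applied to literals over $n$ variables. Constraints and literals may be repeated. A constraint is satisfied strongly if its tuple lies in $P$, and weakly if it lies in $Q$.*

*The strong (weak) cost of an assignment is the number of constraints it does not satisfy strongly (weakly). OPT is the least strong cost. An $\alpha$-approximation finds an assignment of weak cost at most $\alpha\cdot\mathrm{OPT}$.*

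A *$(g,k)$-clause* has $k$ literals. It is satisfied strongly if at least $g$ are true, and weakly if at least one is. Austrin, Guruswami and Håstad [2] showed that a strongly satisfiable instance can be weakly satisfied in polynomial time if $2g\ge k$, and that this is NP-hard if $2g<k$. For $2g>k$ the deletion problem is easy (Section 4), so the critical case is $k=2g$.

Earlier results suggest that this case should behave like 2CNF. Coordinatewise majorities of strong solutions are weak solutions, and for ordinary Boolean constraints this property characterizes 2CNF. Brakensiek, Guruswami and Sandeep [6] showed that the 2SAT algorithm of Charikar, Makarychev and Makarychev [7] works for all promise constraints with this property. Brakensiek, Ciardo, Guruswami, Potechin and Živný [4] sharpened the analysis to the 2SAT bound: if OPT is an $\varepsilon$ fraction of the clauses, the weak cost is an $O(\sqrt\varepsilon)$ fraction.

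We show that the analogy fails for the approximation ratio. For every fixed $g\ge2$, MIN $(g,2g)$-SAT DELETION is NP-hard to approximate within $n^{1/(\log\log n)^{O(1)}}$. The best earlier lower bound we know of is inherited from MIN UNCUT and excludes constant factors. It was proved under the Unique Games Conjecture by Khot [12], and without it in a recent preprint [13]. From above, [4] gives a ratio of the order of the square root of the number of clauses.

As with the folded long code [3, 2], our variables are indexed by sets of labels. The long code is too large for our gap, so we keep only polynomially many sets. The clauses impose what is called *trade robustness* in the theory of simple games [15]. Robustness against trades of bounded size does not make a game a weighted majority [15]. We nevertheless recover approximate weights by adapting Savage's construction of a probability measure from a qualitative ordering of events [14]. Our main technical contribution is a finite version of that construction which examines only Boolean combinations of a constant number of prescribed sets.

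Section 2 gives the reduction, and Section 3 proves its soundness. Section 4 combines it with [1] to obtain the dichotomy. Section 5 gives an unconditional polynomial integrality gap.

Our results do not change the known bounds for MIN 2CNF DELETION itself. The dichotomy assumes symmetry and the presence of 2-clauses. In particular, it leaves open the promise analogue of MIN UNCUT, "exactly two of four" versus "not all equal".

## 2. HARDNESS OF MIN $(g,2g)$-SAT DELETION

**THEOREM 2.1.** *There is a constant $c$ such that, for every fixed $g\ge2$, MIN $(g,2g)$-SAT DELETION is NP-hard to approximate within $n^{1/(\log\log n)^c}$. This holds even if $n$ counts variables and clauses together.*

A 2-clause becomes a $(g,2g)$-clause when each literal is repeated $g$ times, so we use 2-clauses freely.

**DEFINITION 2.** *A test system of arity $r\ge1$ has variables over an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$ and a list of tests. A test $u$ reads at most $r$ variables. It has an explicit nonempty list $\Omega_u$ of accepted assignments to them, called views. Views are consistent if every two agree on their common variables.*

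*The size $N\ge 2$ bounds the numbers of variables and tests, $|\Sigma|$, and every $|\Omega_u|$. The value is the largest fraction of tests that accept one assignment.*

**THEOREM 2.2 (DINUR, HARSHA AND KINDLER [10, Theorem 5.1]).** *For some constant $c_0$, it is NP-hard to distinguish test systems of arity $O(\log\log N)$ with value $1$ from those with value at most $N^{-1/(\log\log N)^{c_0}}$.*

In [10] this is phrased as a projection PCP with logarithmic randomness and answer length. The first prover's answer determines an accepted view, so the views can be listed in polynomial time.

**THEOREM 2.3.** *There is a constant $q_0$ with the following property. Fix $g\ge2$. Given a test system of size $N$ and arity $r$, and a prime $q\ge\max(q_0,\log_2N)$, one can construct in time $(Nq)^{O(g)}$ a set of "hard" $(g,2g)$-clauses and a list of $R\ge1$ "soft" 2-clauses such that:*

1. *If the value is $1$, some assignment strongly satisfies all hard clauses and violates $R/q$ soft clauses.*
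2. *If the value is at most $q^{-20r}$, every assignment that weakly satisfies all hard clauses violates at least $(1-3/q)R$ soft clauses.*

**Sets.** Let $m=\lceil\log_qN\rceil$ and write $\mathbb F_q=\{0,\dots,q-1\}$. Identify each $\Omega_u$ with a subset of $\mathbb F_q^m$, ordered lexicographically. The *basic* subsets of $\Omega_u$ are:

- the initial segments $I_t$, consisting of the first $t$ views;
- the sets $\{\omega:\omega(v)\le t\}$, where $u$ reads $v$;
- the sets $\{\omega:h(\omega)\le t\}$, where $h:\mathbb F_q^m\to\mathbb F_q$ is affine.

A set has *complexity* at most $j$ if it is a Boolean combination of at most $j$ basic sets. For instance, a single view has complexity at most 2. Let $\mathcal F_u$ be the family of sets of complexity at most 200. Since $q^m\le qN$, it has $(Nq)^{O(1)}$ members.

**Variables.** There is a literal $x_{u,A}$ for every $A\in\mathcal F_u$, and $x_{u,\bar A}$ is its negation.

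**Hard clauses.** Include $(x_{u_1,A_1},\dots,x_{u_{2g},A_{2g}})$ if every consistent choice of views $\omega_i\in\Omega_{u_i}$ has $\omega_i\in A_i$ for at least $g$ indices $i$. The tests need not be distinct. This condition is checked by enumeration.

**Soft clauses.** Put $Y_h=\{\omega:h(\omega)\le(q-1)/2\}$. For every test $u$ and every affine $h$, include
$$\neg x_{u,Y_h}\vee\neg x_{u,Y_{-1-h}}.$$

Suppose all tests accept some assignment. Make $x_{u,A}$ true exactly when the resulting view of $u$ lies in $A$. All hard clauses are then strongly satisfied. Since $Y_h\cap Y_{-1-h}=\{h=(q-1)/2\}$, exactly a $1/q$ fraction of the soft clauses are violated. This proves part 1.

Part 2 follows by a union bound from the next lemma, which we prove in Section 3.

**LEMMA 2.4.** *Suppose the value is at most $q^{-20r}$ and an assignment weakly satisfies all hard clauses. Then for all but a $1/q$ fraction of the tests $u$,*
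$$\Pr_h[x_{u,Y_h}\text{ is true}]\ge1-1/q.$$

To see why this is plausible, suppose that $x_{u,A}$ is true exactly when $A$ has probability above $1/2$ under some distribution on views. Heavy views could be used to satisfy the test system. If no view is heavy, $Y_h$ usually has probability close to $\frac12+\frac1{2q}$, so its literal is true. The difficulty is that no such distribution need exist.

**PROOF OF THEOREM 2.1.** Let $\delta$ be the soundness bound in Theorem 2.2. Choose a prime $q$ between $\frac12\delta^{-1/(20r)}$ and $\delta^{-1/(20r)}$. For large $N$ we have $q\ge N^{1/(\log\log N)^{c_0+2}}$.

Apply Theorem 2.3 and repeat every hard clause $R$ times. In the first case $\mathrm{OPT}\le R/q$. In the second, every weak cost is at least $(q-3)R/q$. The instance has size $N^{O(g)}$, so $c=c_0+3$ suffices. □

Starting from the older constant-query PCP of [9], the same reduction gives NP-hardness within $2^{\log^{1-\varepsilon}n}$ for every $\varepsilon>0$. Under the Sliding Scale Conjecture (see [10]) it gives $n^{\Omega(1)}$.

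One application in [1] is a $2-\Omega(1/\sqrt{\log n})$ approximation for VERTEX COVER. That saving also fails to extend. In weighted MIN ONES $(g,2g)$-SAT, we seek a weak solution whose true variables have small weight, compared with the lightest strong solution.

**COROLLARY 2.5.** *For fixed $g\ge2$, weighted MIN ONES $(g,2g)$-SAT has a 2-approximation and is NP-hard to approximate within $2-n^{-1/(\log\log n)^{O(1)}}$.*

**PROOF.** Solve the LP in which the literals of every clause sum to at least $g$, and round each value other than $1/2$ to the nearest integer. In a clause not yet satisfied, all literals have value $1/2$. Satisfy these clauses weakly using [2]. The weight is at most twice the LP value.

For hardness, keep the hard clauses and give their variables weight 0. Add variables $y_{u,h}$ of weight 1 and clauses $\neg x_{u,Y_h}\vee y_{u,h}$. If the value is 1, there is a strong solution of weight $R(q+1)/(2q)$. If it is at most $q^{-20r}$, every weak solution has weight at least $(1-2/q)R$ by Lemma 2.4. The ratio is at least $2-6/q$. □

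## 3. TECHNICAL DETAILS

Fix an assignment that weakly satisfies all hard clauses. We first show that each test either can be decoded or has a *ruler*, a long sequence of sets each worth at least as much as any single view. We then use the ruler to build an approximate measure, and finally estimate the measure of $Y_h$. The parameters are
$$D=16q^3m,\qquad K=48q^5D,\qquad M=6(K+1)(18K+2).$$
Since $m\le q$, we can choose $q_0\ge 3$ so that $20M\le q^{19}$.

### 3.1 Definitions

A set $A\in\mathcal F_u$ *wins* if $x_{u,A}$ is true, and *loses* otherwise. In sums and differences, sets and single elements stand for their indicator functions.

**DEFINITION 3.** *A function $d:\Omega_u\to\mathbb Z$ is a gain for $u$ if $d\ge W-L$ pointwise for some winning $W$ and losing $L$. A set $Z\subseteq\Omega_u$ is substantial if no two gains $d,d'$ for $u$ satisfy $d+d'+Z\le0$.*

The definition gives the following **exchange rule**: if $W$ wins, $d$ is not a gain, and $W-d$ is a set in $\mathcal F_u$, then $W-d$ wins.

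**LEMMA 3.1.**

1. *Within $\mathcal F_u$, supersets of winning sets win, and two disjoint sets cannot both win. In particular, $\emptyset$ loses and $\Omega_u$ wins.*
2. *Let $d,d',z$ be gains, possibly for different tests. It is impossible that $d+d'\le0$ on all consistent pairs of views and $d+d'+z\le0$ on all consistent triples.*
3. *A set that is a gain is substantial.*

**PROOF.** Suppose that $g$ gains $d_i\ge W_i-L_i$ have nonpositive sum on all consistent views. On such views $\sum_i(L_i+\bar W_i)\ge g$. So the literals of the sets $L_i$ and $\bar W_i$ form a hard clause. They are all false, a contradiction.

If a winning set were contained in a losing one, then $0$ would be a gain, and we could take $g$ copies of it. The rest of part 1 follows because exactly one of $A$ and $\bar A$ wins.

For part 2, take $\lfloor g/2\rfloor$ copies of each of $d$ and $d'$, together with $z$ if $g$ is odd. This is the only place where we use $g\ge2$. Part 3 is a special case of part 2. □

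**DEFINITION 4.** *A ruler for $u$ is a sequence of $M$ disjoint subsets of $\Omega_u$, called steps, such that:*

- **(R1)** *every union of consecutive steps has complexity at most 2;*
- **(R2)** *every step is substantial;*
- **(R3)** *if $X$ has complexity at most 150, $G$ is a step disjoint from $X$, and $X\cup\{\omega\}$ wins for some view $\omega$, then $X\cup G$ wins.*

### 3.2 Finding a Ruler

**LEMMA 3.2.** *There are lists $\Lambda_v\subseteq\Sigma$ of size at most $20M$ such that every test either has a ruler, or has a view $\omega^*$ with $\omega^*(v)\in\Lambda_v$ for all variables $v$ it reads.*

**PROOF.** *The lists.* Call $\varphi:\Sigma\to\mathbb Z$ a gain for $v$ if $\omega\mapsto\varphi(\omega(v))$ is a gain for some test reading $v$. Call a symbol *pivotal* if its indicator is a gain for $v$. For distinct pivotal symbols, write $\sigma\to\tau$ if $\sigma-\tau-\tau'$ is a gain for $v$ for some pivotal $\tau'$.

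We cannot have both $\sigma\to\tau$ and $\tau\to\sigma$. Otherwise the gains $\sigma-\tau-\tau'$, $\tau-\sigma-\tau''$ and $\tau'$ would contradict Lemma 3.1(2).

Let $\Lambda_v$ contain the pivotal $\sigma$ for which fewer than $10M$ other pivotal $\tau$ satisfy $\sigma\not\to\tau$. If $\Lambda_v$ is nonempty, one of its members has no arrow to at least half of the other members. Hence $|\Lambda_v|\le20M$.

*The view $\omega^*$.* Fix a test $u$, and call a view pivotal if its indicator is a gain for $u$. Such a view exists, because the initial segments pass from losing to winning. For distinct pivotal views, write $a\to b$ if $a-b-Z$ is a gain for some substantial $Z$. By the definition of a substantial set, there are again no opposite arrows.

So there is a tournament on the pivotal views in which $b$ beats $a$ only if $a\not\to b$. Let $\omega^*$ have the most victories. As in every tournament, it beats each other vertex directly or through one intermediate vertex. Thus for every pivotal $\omega$ there are distinct views
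$$\omega=a_0\not\to a_1\not\to\cdots\not\to a_p=\omega^*,\qquad 0\le p\le2.\tag{1}$$

*The steps.* Suppose $\sigma=\omega^*(v)\notin\Lambda_v$ for some $v$ read by $u$. The symbol $\sigma$ is pivotal because $\omega^*$ is. Hence there are pivotal symbols $\tau_1<\dots<\tau_{10M}$, different from $\sigma$, with $\sigma\not\to\tau_j$. Put $\tau_0=0$ and
$$J_j=\{\omega\in\Omega_u:\tau_{2j-2}<\omega(v)\le\tau_{2j}\},\qquad 1\le j\le5M.$$

Each $J_j$ is substantial: apply Lemma 3.1(2) with $z$ the gain witnessing that $\tau_{2j}$ is pivotal. Also, $\omega^*-J_j$ is not a gain, since it is bounded above by the function $\sigma-\tau_{2j-1}-\tau_{2j}$ of $\omega(v)$.

Form the steps by grouping the $J_j$ in consecutive fives. Then (R1) and (R2) hold.

*Property (R3).* Let $X\cup\{\omega\}$ win. We may assume that $\omega\notin X\cup G$ and that $\omega$ is pivotal, as otherwise $X\cup G$ wins by monotonicity. Take the sequence (1). Among the five sets $J_j$ forming $G$, choose $p+1$ sets $H_0,\dots,H_p$ that avoid $a_1,\dots,a_p$. None of the functions
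$$e_i=a_i-a_{i+1}-H_i\quad(i<p),\qquad e_p=a_p-H_p$$
is a gain.

We subtract them from $X\cup\{\omega\}$ in an order that keeps every intermediate function a set. Place a token on each $a_i$ that belongs to $X\cup\{\omega\}$. Subtracting $e_i$ inserts $H_i$ and moves a token from $a_i$ to $a_{i+1}$, or removes the token if $i=p$. First push the last token off the end. Then push the preceding token to the place where the last one started, and continue in this way.

Since $a_0$ holds a token, each $e_i$ is used exactly once. All intermediate sets have complexity at most 162, so they win by the exchange rule. The final set is $X\cup H_0\cup\dots\cup H_p\subseteq X\cup G$. □

### 3.3 Building a Measure

Fix a test that has a ruler, and write $\Omega=\Omega_u$. Divide the ruler into six *blocks*, each consisting of $M/6$ consecutive steps.

**LEMMA 3.3.** *$\Omega$ can be partitioned into three losing sets of complexity at most 5, each containing a block.*

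**PROOF.** The union of the first three blocks and the union of the last three cannot both win. Let $B_1\cup B_2\cup B_3$ be a losing one, and let $Z$ be its complement, which wins. Let $t$ be least such that $B_1\cup(Z\cap I_t)$ wins. Then $t\ge1$, and the $t$-th view $\omega$ lies in $Z$. Take
$$B_1\cup(Z\cap I_{t-1}),\qquad B_2\cup(Z\setminus I_t),\qquad B_3\cup\{\omega\}.$$
The first set loses by the choice of $t$. The second is disjoint from a winning set. If the third won, then $B_3\cup B_2$ would win by (R3) and monotonicity. □

Call these sets *regions*, and fix a region $T$. For $P\subseteq T$ of complexity at most 140, define the *score*
$$s(P)=\#\{t\in\{0,\dots,|\Omega|\}:P\cup(I_t\setminus T)\text{ wins}\}.$$
The counted values of $t$ form a final segment that contains $|\Omega|$ and omits $0$. The score is monotone in $P$.

**LEMMA 3.4.** *The following hold when all sets and steps involved lie in $T$ and the scored sets have complexity at most 120.*

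1. *If $s(P)>s(Q)$, then $P-Q$ is a gain.*
2. *If a step $G$ is disjoint from $P$, then $s(P\cup G)>s(P)$, and $s(P\cup G)\ge s(P\cup\{\omega\})$ for every $\omega\in T$.*
3. *Let $s(P)\le s(Q)$. Let $X$ be disjoint from $P\cup Q$, and let $G,G'$ be distinct steps disjoint from $Q\cup X$. Then $s(P\cup X)\le s(Q\cup X\cup G\cup G')$.*

**PROOF.** For part 1, take a value of $t$ counted for $P$ but not for $Q$.

For part 2, let $t$ be the least value counted for $P$. Applying (R3) to $P\cup(I_{t-1}\setminus T)$ shows that $t-1$ is counted for $P\cup G$. The second inequality follows directly from (R3).

For part 3, parts 1 and 2 show that $d=Q+G-P$ is a gain. If the conclusion failed, $d'=P-Q-G-G'$ would also be a gain. But $d+d'+G'=0$, contrary to (R2). □

Part 3 lets us add a set to both sides of a comparison at the price of two steps. We now set aside a supply of steps to pay this price.

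Divide the block in $T$ into $K+1$ *windows* of $18K+2$ consecutive steps. Take a window of least score, remove its last step, and call the rest $E$. By Lemma 3.4(2), every window has score greater than $s(E)$. Put $T'=T\setminus E$, which has complexity at most 7.

Call a subset of $T'$ *simple* if its complexity is at most 11. A *piece* of a set is its intersection with an interval of the order on $\Omega$. For simple $A$ and an integer $\theta>s(E)$, let $\mu_\theta(A)$ be the largest number of disjoint pieces of $A$ with score greater than $\theta$. Fix the least $\theta>s(E)$ for which $\mu_\theta(T')<K$, and write $\mu=\mu_\theta$.

The function $\mu$ is monotone and is at most 1 on singletons. Its values on disjoint pieces of $T'$ sum to at most $\mu(T')$.

**DEFINITION 5.** *A set is large if its score is at least $\theta$. It is small if its score is at most $\theta$ after deleting at most one suitably chosen element. A sequence $P_1,P_2,\dots$ of disjoint subsets of $T'$ is tidy if every $P_i$ and every $P_{\le i}=P_1\cup\dots\cup P_i$ has complexity at most 25.*

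If $Q$ is large, then $s(Q)>s(E)\ge s(\emptyset)$. Therefore
$$Q-E\text{ is a gain, and }Q\text{ is substantial.}\tag{2}$$

Scan a simple set $A$ in order, closing a piece as soon as its score exceeds $\theta$. By induction, the $j$-th such piece ends no later than the $j$-th piece of any family in the definition of $\mu$. So this *greedy partition* consists of $\mu(A)$ pieces that are both large and small, followed by one small, possibly empty, piece. It is tidy. Concatenating the greedy partitions of two disjoint simple sets also gives a tidy sequence, with or without their final pieces.

**LEMMA 3.5.** *Let $p\le2K$. Let $P_1,\dots,P_p$ be a tidy sequence of small sets and $Q_1,\dots,Q_p$ a tidy sequence of large sets. Then $Q_{\le p}+E-P_{\le p}$ is a gain.*

**PROOF.** Let $E_j$ be the union of the first $j$ steps of $E$. We prove by induction that
$$s(P_{\le i})\le s(Q_{\le i}\cup E_{9i}).$$
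This is trivial for $i=0$. For the inductive step, put
$$A=P_{\le i},\qquad B=Q_{\le i}\cup E_{9i},\qquad P=P_{i+1},\qquad Q=Q_{i+1}.$$
Note that $A\cap P=B\cap Q=\emptyset$. Let $F_1,\dots,F_9$ be the next nine steps of $E$, and write $F_{a..b}=F_a\cup\dots\cup F_b$. Each set scored below is built from at most four sets of complexity 25, one view and two runs of steps. So Lemma 3.4 applies.

Delete at most one element of $P$ to obtain $P^\circ$ with $s(P^\circ)\le\theta\le s(Q)$. Parts 2 and 3 of that lemma give
$$s(P)\le s(P^\circ\cup F_1)\le s(Q\cup F_{1..3}).\tag{3}$$
Use part 3 to add $P\setminus B$ to the comparison $s(A)\le s(B)$, and to add $(B\setminus P)\cup F_{4..5}$ to the two ends of (3):
$$s(A\cup(P\setminus B))\le s(B\cup P\cup F_{4..5})\le s((B\setminus P)\cup Q\cup F_{1..7}).$$
The set $P\cap B$ is disjoint from the sets at both ends. Adding it gives
$$s(A\cup P)\le s(B\cup Q\cup F_{1..9}),$$
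which completes the induction.

At least one step of $E$ remains unused, so $s(P_{\le p})<s(Q_{\le p}\cup E)$. Now apply Lemma 3.4(1). □

**COROLLARY 3.6.** *A set $A$ partitioned by a tidy sequence of $p\le2K$ small sets contains no tidy sequence of $p+2$ large sets.*

**PROOF.** Given such a sequence $Q_1,\dots,Q_{p+2}$, both $d=Q_{\le p}+E-A$ and $d'=Q_{p+1}-E$ are gains. But $d+d'+Q_{p+2}\le0$, contrary to (2). □

**LEMMA 3.7.**

1. *$K-2\le\mu(T')<K$.*
2. *If $A$ and $B$ are disjoint and $A,B,A\cup B$ are simple, then $|\mu(A\cup B)-\mu(A)-\mu(B)|\le3$.*
3. *Let $Y$ be a basic set with $\mu(T'\cap Y)\ge\mu(T'\setminus Y)+6$. Let $X\subseteq\Omega\setminus T$ have complexity at most 11. If $X\cup(T\setminus Y)$ wins, then $X\cup(T\cap Y)$ wins.*

**PROOF.** *Part 1.* The set $T'$ contains a tidy sequence of $K$ large sets. If $\theta=s(E)+1$, use the other $K$ windows. Otherwise $\mu_{\theta-1}(T')\ge K$, and we use the greedy pieces for $\theta-1$. Corollary 3.6, applied to the greedy partition of $T'$ for $\theta$, gives $K\le\mu(T')+2$.

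*Part 2.* The greedy partitions of $A$ and $B$ together partition $A\cup B$ into $\mu(A)+\mu(B)+2\le2K$ small sets. By Corollary 3.6, $\mu(A\cup B)\le\mu(A)+\mu(B)+3$. They also supply $\mu(A)+\mu(B)$ large sets. Comparing these with the greedy partition of $A\cup B$ gives $\mu(A)+\mu(B)\le\mu(A\cup B)+2$.

*Part 3.* Put $B=T'\setminus Y$ and $p=\mu(B)+1$. Let $Q_1,\dots,Q_{p+5}$ be the first greedy pieces of $T'\cap Y$, all of which are large. If $d$ is a gain and $Z$ is substantial, then $-d-Z$ is not a gain. So by Lemma 3.5 and (2), none of
$$E-Q_{p+2}-Q_{p+3},\qquad B-E-Q_{\le p+1},\qquad E-Q_{p+4}-Q_{p+5}$$
is a gain. The set $X\cup B\cup E$ wins by monotonicity. Three exchanges show in turn that
$$X\cup B\cup Q_{p+2}\cup Q_{p+3},\qquad X\cup E\cup Q_{\le p+3},\qquad X\cup Q_{\le p+5}$$
win. The last set is contained in $X\cup(T\cap Y)$. □

### 3.4 Measuring a Random Set

Every use of additivity incurs an error, so we cannot sum over individual views. We sum over a coarser partition instead.

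**LEMMA 3.8.** *For a uniformly random affine $h$, with probability at least $1-1/(3q)$,*
$$\mu(T'\cap Y_h)\ge\mu(T'\setminus Y_h)+6.$$

**PROOF.** A *cell* of depth $j$ consists of the elements of $T'\subseteq\mathbb F_q^m$ with prescribed first $j$ coordinates. It is a piece of $T'$. Starting from $T'$, split every cell with $\mu>D$ according to the next coordinate. The root is split, cells of depth $m$ are not, and at most $K/D$ cells are split at each depth. The nonempty final cells $C_1,\dots,C_\ell$, listed in order, therefore satisfy
$$\ell\le\frac{qmK}{D}=\frac K{16q^2},\qquad\mu(C_i)\le D,\qquad\sum_i\mu(C_i)\le K.$$

For $t\in\mathbb F_q$ put $a_{i,t}=\mu(C_i\cap\{h=t\})$. Let $\chi(t)=1-1/q$ for $t\le(q-1)/2$, and $\chi(t)=-1-1/q$ otherwise. Then $\sum_t\chi(t)=0$. Define
$$\xi_i=\sum_t\chi(t)\,a_{i,t}.$$
We have $|\xi_i|\le2q\,\mu(C_i)$. Moreover, $\xi_i$ averages to zero when a uniformly random constant is added to $h$ on $C_i$.

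For $i\ne i'$, some coordinate $\omega_j$ is constant on $C_i$ and on $C_{i'}$, with different values. Add $b+\lambda\omega_j$ to $h$, with independent uniform $b,\lambda\in\mathbb F_q$. This preserves the distribution of $h$ and shifts it on the two cells by independent uniform constants. Hence $\mathbb E\,\xi_i\xi_{i'}=0$, and
$$\mathbb E\Big(\sum_i\xi_i\Big)^2\le4q^2DK.$$
It follows that $\sum_i\xi_i\ge-K/(2q)$, except with probability at most $16q^4D/K=1/(3q)$.

Assemble each of $T'\cap Y_h$, $T'\setminus Y_h$ and $T'$ from the sets $C_i\cap\{h=t\}$, in lexicographic order of $(i,t)$. Every part and every partial union is determined by $T'$, two initial segments and two thresholds on $h$, so it is simple. By Lemma 3.7(2), the additivity errors total at most $3q\ell$ for the first two sets together, and at most $3q\ell$ for $T'$. Thus
$$\begin{aligned}
\mu(T'\cap Y_h)-\mu(T'\setminus Y_h)&\ge\sum_i\xi_i+\frac1q\sum_{i,t}a_{i,t}-3q\ell\\
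&\ge\sum_i\xi_i+\frac{K-2-3q\ell}{q}-3q\ell\\
&\ge\sum_i\xi_i+\frac{3K}{4q}-1.
\end{aligned}$$
Outside the exceptional event this is at least $K/(4q)-1\ge6$. □

**PROOF OF LEMMA 2.4.** Consider a test with a ruler. With probability at least $1-1/q$, the conclusion of Lemma 3.8 holds in all three regions. For such an $h$, suppose that $Y_h$ loses. Then $\bar Y_h$ wins. By Lemma 3.7(3), we can replace $\bar Y_h$ by $Y_h$ in one region at a time while keeping a winning set. So $Y_h$ wins, a contradiction.

It remains to bound the fraction $\beta$ of tests without a ruler. Give each variable $v$ an independent uniform symbol from $\Lambda_v$, or any symbol if the list is empty. By Lemma 3.2, a test without a ruler accepts with probability at least $(20M)^{-r}\ge q^{-19r}$. Hence $\beta q^{-19r}\le q^{-20r}$, and $\beta\le1/q$. □

Theorems 2.3 and 2.1 are now proved.

## 4. APPROXIMATING SYMMETRIC EXTENSIONS OF MIN 2CNF DELETION

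We use Theorem 3.1 of [1]: MIN 2CNF DELETION has a randomized polynomial-time $O(\sqrt{\log n})$-approximation. A preliminary LP rounding extends it to clauses that promise strictly more than half of their literals.

**ALGORITHM 1.**
*Input: 2-clauses, and $(g,k)$-clauses with $2g>k$ and $k\le k_0$.*
*Output: an assignment of expected weak cost $O(k_0+\sqrt{\log n})\cdot\mathrm{OPT}$.*

1. Minimize $\sum_Cy_C$ subject to $y,z\ge0$, $z(\ell)+z(\bar\ell)=1$ for all literals, and $\sum_{\ell\in C}z(\ell)\ge g_C(1-y_C)$ for all clauses. Here $g_C$ is the number of true literals promised in $C$.
2. Put $\delta=1/(4k_0)$ and choose $t$ uniformly in $(\frac12,\frac12+\delta)$. Make every literal with $z(\ell)\ge t$ true.
3. Run the algorithm of [1] on the 2-clauses whose literals are both unset. Set any remaining variables arbitrarily.

**ANALYSIS.** The LP value is at most OPT. A $(g,k)$-clause with $2g>k$ and $y_C\le\delta$ has a literal of value at least $g/k-\delta\ge\frac12+\delta$, so step 2 satisfies it. Each other such clause costs at most $1\le y_C/\delta$.

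If a 2-clause is neither satisfied in step 2 nor passed to step 3, then $z(\ell')<t\le1-z(\ell)$ for one ordering $\ell,\ell'$ of its literals. This has probability at most $2y_C/\delta$.

These losses total at most $8k_0\cdot\mathrm{OPT}$ in expectation. The instance in step 3 is a sublist of the input, so its optimum is at most OPT. □

**DEFINITION 6.** *A promise constraint of arity $k$ is symmetric if $P$ and $Q$ consist of the tuples whose Hamming weights lie in sets $S\subseteq S'\subseteq\{0,\dots,k\}$. Put $a=\min S$ and $b=\max S$. A forbidden weight $j\in\{0,\dots,k\}\setminus S'$ is harmless if one of the following holds:*

1. *$S\subseteq\{0,k\}$;*
2. *$j<a$, and either $a\ge k-1$ or $j<2a-k$;*
3. *$j>b$, and either $b\le1$ or $j>2b$.*

**THEOREM 4.1.** *Let $\Gamma$ be a finite set of symmetric Boolean promise constraints that contains the 2-clause. If all forbidden weights are harmless, MIN PCSP($\Gamma$) has a randomized $O(\sqrt{\log n})$-approximation. Otherwise it is NP-hard to approximate within $n^{1/(\log\log n)^{O(1)}}$.*

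A *polymorphism* is a Boolean function that, applied coordinatewise, maps tuples of $P$ into $Q$ for every $(P,Q)\in\Gamma$. Alternating Threshold is the function that tests whether $x_1-x_2+x_3-\cdots>0$.

**THEOREM 4.2 (BRAKENSIEK AND GURUSWAMI [5]).** *Consider a finite set of symmetric Boolean promise constraints with negations and constants. Suppose that none of Parity, Majority and Alternating Threshold is a polymorphism in every odd arity. Then it is NP-hard to distinguish strongly satisfiable instances from instances with no weak solution.*

**PROOF OF THEOREM 4.1.** Suppose all forbidden weights are harmless. For each constraint and each forbidden $j$, we write $O(1)$ clauses. They hold strongly whenever the constraint does, and satisfying them weakly excludes weight $j$.

In case 1 of Definition 6, $P$ is a conjunction of 2-clauses. In case 2 with $a\ge k-1$, so is the condition "at least $a$ literals are true". In case 2 with $j<2a-k$, put an $(a-j,k-j)$-clause on every set of $k-j$ positions, and note that $2(a-j)>k-j$. Case 3 becomes case 2 when all literals are negated. Now apply Algorithm 1.

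Next, suppose some $j$ is not harmless. After negating the literals if necessary, there are two cases.

*Case A: $2a-k\le j<a\le k-2$.* Put $g=a-j\ge1$. Then $k-j\ge\max(2g,g+2)$. Let $p=2g$ if $g\ge2$, and $p=3$ if $g=1$.

We simulate a $(g,p)$-clause $(\ell_1,\dots,\ell_p)$ by applying the constraint to fresh variables $y_1,\dots,y_k$. Add the clauses $\neg y_i\vee\ell_i$ for $i\le p$. Add unit clauses making $j$ of the other variables true and the rest false.

If $g$ of the $\ell_i$ are true, we can satisfy all added clauses with weight exactly $a$. If none is true, the added clauses force the forbidden weight $j$. The gadget has $k+1$ constraints, so gaps shrink by only a constant factor. For $g\ge2$, Theorem 2.1 applies. For $g=1$ we have encoded 3SAT, so every finite ratio is NP-hard.

*Case B: $a<j<b$ and $S\not\subseteq\{0,k\}$.* Choose $a'<j<b'$ in $S$ with $(a',b')\ne(0,k)$. Sample a tuple of $P$ as follows. With probability $\rho$, put ones in the first $j$ positions and in $b'-j$ random other positions. Otherwise put ones in $a'$ random positions among the first $j$.

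The first $j$ coordinates have mean $\rho+(1-\rho)a'/j$, and the others have mean $\rho(b'-j)/(k-j)$. At $\rho=\frac12$ these means are at least $\frac12$ and at most $\frac12$ respectively, and at least one inequality is strict. A small change in $\rho$ makes both strict. The majority of a large odd number of samples then has weight $j$ with positive probability. So Majority fails in some odd arity.

Ternary Parity and Alternating Threshold both map $(1,0),(1,1),(0,1)$ to $(0,0)$, so they do not preserve the 2-clause. By Theorem 4.2, every finite ratio is NP-hard. □

## 5. INTEGRALITY GAP FOR MIN $(g,2g)$-SAT DELETION

Say that a function has degree at most $d$ if it is a sum of functions that each depend on at most $d$ variables. A *degree-$d$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on these functions with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $f$ has degree at most $d/2$. In particular, it respects pointwise inequalities that involve at most $d/2$ variables.

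The degree-$d$ sum-of-squares relaxation minimizes the pseudo-expectation of the strong cost. For $d\ge6$ it implies the triangle inequalities used in [1].

**THEOREM 5.1.** *For every fixed $g\ge2$ there is $\gamma>0$ with the following property. For arbitrarily large $n$, some $n$-variable instance of MIN $(g,2g)$-SAT DELETION has a least weak cost that is positive and at least $n^\gamma$ times the value of the degree-$n^\gamma$ relaxation.*

We start from the Label Cover gap of Chlamtáč, Manurangsi, Moshkovitz and Vijayaraghavan.

**THEOREM 5.2 ([8]).** *For some $\delta>0$ there are test systems of arity 2 and arbitrarily large size $N$, with value at most $N^{-\delta}$, that have a degree-$N^\delta$ pseudo-expectation under which every test accepts with probability 1.*

**PROOF OF THEOREM 5.1.** Apply Theorem 2.3 with a prime $q$ between $\frac12N^{\delta/40}$ and $N^{\delta/40}$, and repeat each hard clause $R$ times. Every assignment has weak cost at least $(1-3/q)R$.

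From each complementary pair in $\mathcal F_u$ choose one set $A$. Substitute for $x_{u,A}$ the indicator that the variables read by $u$ form a view in $A$. Each new variable is a Boolean function of at most two old ones, so we obtain a pseudo-expectation of degree $\Omega(N^\delta)$.

Let $\mathrm{rej}_u$ be the indicator that $u$ rejects, so that $\tilde{\mathbb E}\,\mathrm{rej}_u=0$. The strong cost of a hard clause is pointwise at most $\sum_i\mathrm{rej}_{u_i}$. The average cost of the soft clauses of $u$ is pointwise at most $1/q+\mathrm{rej}_u$. Each of these inequalities involves at most $4g$ old variables.

The relaxation therefore has value at most $R/q$, and the gap is at least $q-3$. Since $n\le N^{O(g)}$, the theorem follows. □
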